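# How many safe bets? Equilibrium supports in large random Oracle Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Oracle Game, one player pays for a probability $p$ of seeing the action that the other has drawn. We ask how many actions the watched player keeps in use when the underlying game is an $n\times n$ zero-sum game with independent, identically distributed payoffs. Without an oracle the answer is about $n/2$ for every symmetric law of finite positive variance. With an oracle it depends on the upper tail of the law. Suppose that the equilibrium value of $p$ has a limit in $(0,1)$. For normal payoffs, the number of actions used is then asymptotic to $2\left(\frac{1-p}{p}\right)^2(\log n)^4$. For symmetric bounded payoffs whose density behaves like a multiple of $s^{\alpha-1}$ at distance $s$ from the endpoint, there is a transition at $\alpha=2$: about $n/2$ actions survive if $\alpha<2$, and $n^{2/\alpha+o(1)}$ survive if $\alpha>2$. These are cases of two theorems for light-tailed laws with a regular upper tail. In the sparse cases we find the leading constant, identify the surviving actions, and obtain a universal law for the rank of the action played.

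## 1 Introduction

A player who may be spied on has two conflicting needs. If the spy fails, he wants to have randomized widely. If the spy succeeds, randomization is useless, and he wants to have chosen the action with the best worst case. The number of actions he uses shows how this conflict is resolved.

Young and Belmonte (2020) introduced a model that isolates the conflict. In their *Oracle Games*, player A buys a probability of learning player B's realized action, and otherwise learns nothing. In their small examples, B abandons his risky actions one at a time as information becomes cheaper. Related models allow noisy espionage (Solan and Yariv, 2004), the leakage of a few bits (Alon et al., 2013), or simulation of the opponent at a fixed price (Kovařík et al., 2023). Here we ask how far the retreat to safety goes in a typical large game.

For random zero-sum games the two extremes are understood. If the oracle always responds, B uses one action, and the value is the minimax studied by Chernoff and Teicher (1965). If it never responds, about half of the actions are used. This was observed by Faris and Maier (1987), derived by the replica method by Berg and Engel (1998), and proved in expectation for normal payoffs by Jonasson (2004). Cosson and Massoulié (2026) found the order of the value in the normal case. Zhou (2026) obtained a joint central limit theorem for value and support, which is the same for all symmetric laws of unit variance.

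These results do not cover the range between the extremes. There the effective payoff matrix is a mixture of the random matrix and its own column maxima, so its entries are dependent. We know of no earlier study of this range.

We assume that the payoff law has a density, an exponential moment, and a regularly varying extreme-value scale $a(n)$. The controlling parameter turns out to be
$$\Theta_n=\frac{p}{1-p}\,a(n)\sqrt n .$$
Suppose that the odds $p/(1-p)$ are asymptotically deterministic, which we verify for a range of oracle functions. If $\Theta_n\to\infty$, the support is asymptotic to an explicit number $k_n=o(n)$, provided that $k_n\ge(\log n)^2$ (Theorem 1). For symmetric laws, the support has linear size if $\Theta_n$ is bounded and is asymptotic to $n/2$ if $\Theta_n\to0$ (Theorem 2). So as $n\to\infty$, a one percent chance of discovery reduces a normal game to order $(\log n)^4$ actions, while a ninety-nine percent chance leaves half of the actions of a uniform game in use.

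Section 2 gives two examples and the definitions, and Section 3 develops the tools. Sections 4 and 5 treat strong and weak oracles. Section 6 works out particular laws and compares the outcome with the "nodes" of Young and Belmonte.

## 2 Preliminary Considerations

Player A chooses a row $i$ of a matrix $M$, player B chooses a column $j$, and B pays A the amount $M_{ij}$. Write $M_j$ for the $j$th column and $r_j=\max_iM_{ij}$. One column is *safer* than another if its maximum is smaller.

A also pays $x\ge0$ to the oracle, which responds with probability $p=I(x)$. After a response she plays a best reply. Let $u$ be her mixed strategy when the oracle is silent, and let $y$ be B's mixed strategy. Her expected payoff is
$$E_a=(1-p)\,u^{T}My+p\,r\cdot y-x .$$
Since B receives $-E_a-x$ and does not control $x$, the equilibria $(u,y,x)$ are the saddle points of $E_a$. We call $\lambda=p/(1-p)$ the *odds* of a response.

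### 2.1 Motivating Example 1

Young and Belmonte solve the game $M=\operatorname{diag}(1,2,4)$. Player B uses all three columns when $p<1/5$, the two safest when $1/5<p<1/2$, and only the safest when $p>1/2$. Each change occurs at a *node*, a point where one of B's strategies becomes dominated or undominated.

### 2.2 Motivating Example 2

Let $M$ be $n\times n$ with independent standard normal entries, and put $L=\log n$. The following calculation is only heuristic. The $j$th safest column has a maximum close to $\text{const}+(\log j)/(L\sqrt{2L})$. Against a fixed $y$, the best row earns about $\sqrt{2L}\,\|y\|$, where $\|\cdot\|$ is the Euclidean norm. So B should minimize
$$\sqrt{2L}\,\|y\|+\frac{\lambda}{L\sqrt{2L}}\sum_jy_j\log j .$$
The solution is $y_j\approx k^{-1}(\log(k/j))_+$ with $k=2L^4/\lambda^2$.

An approximation of the objective cannot determine a support, since it does not detect actions played with tiny probability. Our proof instead shows that A's strategy is well spread out, and then tests each column against the equilibrium of the game without it.

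### 2.3 General Definitions for Random Oracle Games

From now on $M$ is $n\times n$, and its entries are independent copies of a variable $X$ with distribution function $F$. Put
$$U(t)=F^{-1}(e^{-1/t}),\qquad a(t)=tU'(t).$$
Then $P(r_j\le U(t))=e^{-n/t}$, so a column maximum has typical size $U(n)$ and fluctuations of size $a(n)$.

**Standing assumptions.** The variable $X$ has a density, mean $0$ and variance $1$, and $Ee^{c|X|}<\infty$ for some $c>0$. For large $t$, the function $U$ is continuously differentiable, and $a$ is positive and regularly varying.

Since $U(t)=O(\log t)$, the index of $a$ is at most $0$. We use two standard facts (Bingham et al., 1987). First, $a(t')\sim a(t)$ when $t'\sim t$. Second, Potter's bounds give
$$C^{-1}(t'/t)^{-C}\le a(t')/a(t)\le C(t'/t)^{1/8}\qquad(t'\ge t\ge C).\tag{1}$$

The oracle function $I=I_n$ may depend on $n$, and is of one of two kinds:

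- a constant in $(0,1)$, representing a free leak;
- a continuous nondecreasing function into $[0,1]$, with $I(0)<1$, that is strictly concave wherever $I<1$.

Let $x(p)$ be the least payment that buys $p$. In the variables $(w,p)$, where $w=(1-p)u$, the payoff is concave for A and linear for B. Equilibria therefore exist.

By *the $n+1$ games* we mean the full game and the $n$ games obtained by deleting one column.

**Definition 1.** The oracles *settle at odds* $\lambda_n$, for a deterministic sequence $0<\lambda_n\le n$, if the equilibrium odds satisfy $\lambda/\lambda_n\to1$ in probability, uniformly over the $n+1$ games. We then set $\Theta_n=\lambda_na(n)\sqrt n$.

Constant oracles with odds at most $n$ settle trivially. Proposition 2 treats purchased information.

Throughout, $L=\log n$, $\Delta$ is the simplex in $\mathbb R^n$, and $c,C$ are positive constants that may change from line to line. "Whp" means with probability tending to one. For random quantities, $o(\cdot)$, $O(\cdot)$ and $\sim$ are meant in probability, uniformly over the $n+1$ games and their equilibria.

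## 3 Fundamental Properties of Random Oracle Games

We begin with a test for whether a column is used. Such leave-one-out tests are standard in random linear programming (Gärtner and Welzl, 2001).

**Proposition 1.** *Almost surely the following hold.*

1. *In each of the $n+1$ games, all equilibria have the same $(w,p)$.*
2. *If $p<1$, at most $|\operatorname{supp}y|$ rows are best replies to $y$, and at most $|\operatorname{supp}u|+1$ columns are best replies to $(u,p)$. Hence $|\operatorname{supp}u|\le|\operatorname{supp}y|\le|\operatorname{supp}u|+1$.*
3. *Let $(w^j,p^j)$ be A's strategy in the game without column $j$. In every equilibrium of the full game, $y_j>0$ if and only if*
$$w^j\cdot M_j+p^jr_j<\min_{j'\ne j}\,(w^j\cdot M_{j'}+p^jr_{j'}).$$

**Proof:** We prove part 2 first. If $d+1$ rows tie against a strategy supported on $d$ columns, a $d\times d$ matrix of row differences is singular. This has probability zero.

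Next suppose that $|\operatorname{supp}u|=d$ and that $u\cdot M_j+\lambda r_j=g$ for $d+2$ columns. The triple $(u,\lambda,g)$ has $d+1$ parameters. Adding a constant to a column increases $u\cdot M_j+\lambda r_j$ by $1+\lambda$ times that constant. So each of these columns is determined by the triple and by the differences of its entries. The matrices in question therefore lie in finitely many locally Lipschitz images of sets of one dimension less, and form a null set.

For part 1, let $v(p)=\min_y\{(1-p)\max_i(My)_i+p\,r\cdot y\}$, a concave function. The equilibrium $p$ maximizes $v(p)-x(p)$, so it is unique by strict concavity. If $p<1$, choose a vertex of $\{(y,t):y\in\Delta,\ My\le t\mathbf 1\}$ that minimizes $t+\lambda r\cdot y$. By the first paragraph it has exactly $|\operatorname{supp}y|$ tight rows, and it is determined by a nonsingular square system. By complementary slackness $u$ solves the transposed system, so $u$ is unique.

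In part 3, equality has probability zero, because $(w^j,p^j)$ is independent of column $j$. If the left side is larger, $(w^j,p^j)$ is optimal in the full game and column $j$ is not a best reply to it. Suppose the left side is smaller and some equilibrium has $y_j=0$. This is also an equilibrium of the smaller game, so A plays $(w^j,p^j)$ in it. Then B gains by moving to column $j$, a contradiction. ∎

We write $K=|\operatorname{supp}y|$ for the number of actions that B uses in the full game.

To separate the column maxima from the bulk of the matrix, let $\tau=U(n/(2L))$. Then $P(X>\tau)\le2L/n$ and $P(r_j\le\tau)=n^{-2}$. Call the positions and values of the entries above $\tau$ the *record*. Form a matrix $G$ by replacing each recorded entry with an independent sample of $X$ conditioned on $X\le\tau$. This construction has the following properties.

- We have $G\le M$ entrywise. The entries of $G$ are independent, identically distributed, and independent of the record.
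- Their mean $\mu$ lies in $[-CL^2/n,0]$. Their cumulant generating function $\Lambda$ has $\Lambda''$ bounded near $0$, and $\Lambda''(h)\to1$ as $h\to0$ and $n\to\infty$.
- Whp every $r_j$ exceeds $\tau$, so the record determines $r$.
- Whp all entries of $M$ and $G$ are at most $CL$ in absolute value, and each row and column has at most $CL$ recorded entries.

For a nonconstant oracle, let $d_n(V)$ be the odds that A buys when she maximizes $VI_n(x)-x$. This is a nondecreasing function of the value of information $V$.

**Proposition 2.** *Put $\lambda_n=d_n(U(n))$. Suppose that $c\le\lambda_n\le n$, that $\lambda_n\cdot(U(n)-\tau)=o(U(n))$, and that $d_n(V_n)\sim\lambda_n$ whenever $V_n\sim U(n)$. Then the oracles settle at odds $\lambda_n$.*

**Proof:** Let $p_n$ be the probability with odds $\lambda_n$. Whp $v(1)\ge\tau$, and the uniform strategy for A gives $v(0)\ge-o(1)$.

Let $y$ be uniform on the columns with $r_j\le U(n)$, of which there are about $n/e$. Conditional on the record, Bernstein's inequality gives $\max_i(Gy)_i=o(1)$. Restoring the recorded entries or deleting a column changes this by $O(L^2/n)$. Hence $v(p_n)\le p_nU(n)+(1-p_n)o(1)$.

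By concavity, every supergradient $V$ of $v$ at $p_n$ satisfies
$$\tau-\lambda_n\cdot(U(n)-\tau)-o(1)\le\frac{v(1)-v(p_n)}{1-p_n}\le V\le\frac{v(p_n)-v(0)}{p_n}\le U(n)+o(1).$$
Thus $V\sim U(n)$.

In equilibrium $\lambda=d_n(V^*)$, where $V^*=r\cdot y-\max_i(My)_i$ is a supergradient of $v$ at $p$. If $p>p_n$, then $V^*\le V$, so $\lambda_n<\lambda\le d_n(V)$. If $p<p_n$, the reverse inequalities hold. In either case $\lambda\sim\lambda_n$. ∎

The next lemma says that a strategy of large norm cannot give nearly equal payoffs against many pairs of opposing actions. We will apply it to both players.

**Lemma 1.** *There is $c_0>0$ such that the following holds for large $n$. Let $H_1,\dots,H_{2m}\in\mathbb R^n$ have independent entries distributed as $G_{11}$, and put $D_j=H_{2j-1}-H_{2j}$. Let $\zeta\in\mathbb R^n$ depend only on the sums $H_{2j-1}+H_{2j}$ and on independent outside randomness. For $\kappa,\theta>0$ set*
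$$W=\max_{u\in\Delta}\Big\{u\cdot\zeta+c_0\kappa\|u\|-\frac\kappa m\sum_j|u\cdot D_j|\Big\},\qquad\zeta'=\zeta+\frac{2\kappa}m\sum_jD_j,$$
$$\Xi=\frac1\theta\log\Big(1+\frac{\sum_iEe^{\theta\zeta_i'}}{(c_0\kappa\theta)^2}\Big).$$
*Then $P(W>t\,\Xi)\le1/t+ne^{-cm}$ for all $t>0$.*

**Proof:** Condition on the outside randomness and on the unordered pairs of corresponding entries of $H_{2j-1}$ and $H_{2j}$. This fixes $\zeta$ and the absolute values of the entries $D_{ij}$, and leaves their signs independent and uniform. For small $c_0$, outside an event of probability $ne^{-cm}$, we have $\sum_j|D_{ij}|\ge3c_0m$ for every $i$. Assume this, and let $E'$ denote the conditional expectation.

Khintchine's inequality, with the constant of Szarek (1976), and then Cauchy–Schwarz give
$$E'|u\cdot D_j|\ge\frac1{\sqrt2}\Big(\sum_iu_i^2D_{ij}^2\Big)^{1/2}\ge\frac{\sum_iu_i^2|D_{ij}|}{\sqrt2\,\|u\|}.$$
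The average of the left side over $j$ is therefore at least $2c_0\|u\|$. Put $g(u)=u\cdot\zeta-c_0\kappa\|u\|$, and take suprema over $\Delta\cup\{0\}$. With independent uniform signs $\epsilon_j$,
$$\begin{aligned}E'W_+&\le E'\sup\Big\{g(u)+\frac\kappa m\sum_j\big(E'|u\cdot D_j|-|u\cdot D_j|\big)\Big\}\\&\le E'\sup\Big\{g(u)+\frac{2\kappa}m\sum_j\epsilon_j|u\cdot D_j|\Big\}\\&\le E'\sup\{u\cdot\zeta'-c_0\kappa\|u\|\}.\end{aligned}$$
The second step is symmetrization. The third uses the symmetry of $D_j$ and the contraction inequality $E\sup\{g+\sum\epsilon_j|f_j|\}\le E\sup\{g+\sum\epsilon_jf_j\}$, which holds for arbitrary bounded functions $g,f_j$ (Meir and Zhang, 2003).

Let $b=\theta^{-1}\log\big(1+(c_0\kappa\theta)^{-2}\sum_ie^{\theta\zeta'_i}\big)\ge0$. Since $z_+^2\le e^z$, we have $\|(\zeta'-b\mathbf 1)_+\|\le c_0\kappa$. The last supremum is thus at most $b$. Jensen's inequality gives $Eb\le\Xi$, and Markov's inequality completes the proof. ∎

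When the $H_j$ are rows of $G$, with average $\bar H$, we use the lemma together with
$$\Pi(y):=y\cdot\bar H+\frac1{2m}\sum_j|y\cdot D_j|=\frac1m\sum_j\max(y\cdot H_{2j-1},\,y\cdot H_{2j})\le\max_i(My)_i.\tag{2}$$

## 4 Main Results

**Theorem 1.** *Under the standing assumptions, suppose that the oracles settle at odds $\lambda_n$ and that $\Theta_n\to\infty$. Put*
$$\ell_n=2\log\Theta_n,\qquad k_n=\frac{\ell_n^{\,3}}{\lambda_n^2\,a(n/\ell_n)^2},$$
*and suppose that $k_n\ge(\log n)^2$. Then $k_n=o(n)$, and the following hold in probability.*

1. *Each player's equilibrium support has size $(1+o(1))k_n$. The support of B differs from the set of the $\lfloor k_n\rfloor$ safest columns in $o(k_n)$ elements.*
2. *For each $t\in(0,1]$, the probability that B assigns to the $\lfloor tk_n\rfloor$ safest columns tends to $t(1-\log t)$.*

Part 2 says that the safety rank of B's action, divided by $k_n$, is asymptotically the product of two independent uniform variables on $(0,1)$. This limit depends on neither the payoff law nor the oracle.

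We assume the hypotheses of the theorem for the rest of this section. By (1), $n/k_n=e^{\ell_n}\ell_n^{O(1)}\to\infty$. Round $k_n$ up to a multiple $k$ of $8$, and set
$$\ell=\log(n/k)\sim\ell_n,\qquad\delta=\sqrt{\ell/k},\qquad\rho=U(n/\ell).$$
Then $\lambda_na(n/\ell)/\ell\sim\delta$ and $n^{-1/2}\le\delta\le k^{-1/4}$.

The variables $T_j=(n/k)F(r_j)^n$ are independent and uniform on $(0,n/k)$. The column of rank $\lceil tk\rceil$ therefore has $T_j=t+o(1)$, and whp all $T_j\ge k^{-2}$. In that range,
$$\lambda_n(r_j-\rho)=\delta\,\varphi(T_j),\qquad\varphi(t)=\frac{\lambda_n}\delta\int_0^{\log t}\frac{a(n/(\ell-\xi))}{\ell-\xi}\,d\xi .$$
The function $\varphi$ is increasing, and $\varphi(t)\to\log t$ locally uniformly. By (1),
$$|\varphi(t)|\le C(1+|\log t|)^C\quad(k^{-2}\le t\le1),\qquad\varphi(t)\ge c\log t\quad(1\le t<n/k).\tag{3}$$
For the second bound, use (1) when $\log t\le\ell/2$ and monotonicity beyond that.

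In each of the $n+1$ games, define the centered value
$$s=\min_j\{u\cdot M_j+\lambda(r_j-\rho)\}=\max_i(My)_i+\lambda(r\cdot y-\rho),\tag{4}$$
where the minimum is over the columns present.

We first bound $s$ from below. The idea is that the convex hull of $n$ random points in dimension $k$ reaches a distance of order $\sqrt{\log(n/k)}$ in well-spread directions (compare Litvak et al., 2005). Here we need the sharp constant.

**Proposition 3.** *Let $\psi$ be a fixed function on $(0,\infty)$ with finitely many steps, such that $\int_0^\infty(\psi(t)-\log t)_+^2\,dt<2$. Then*
$$s\ge\delta\sum_jy_j\psi(T_j)-o(\delta).$$

**Proof:** Choose $\eta\in(0,1/4)$ so that $(1+2\eta)^2$ times the integral is still below $2$. Put
$$h_j=(1+2\eta)\,\delta\,\big(\psi(T_j)-\varphi(T_j)\big)_+ .$$
By (3), dominated convergence and Chebyshev's inequality, $k^{-1}\sum_j(\psi(T_j)-\varphi(T_j))_+^2$ converges to the integral. So for some fixed $\beta>0$, whp
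$$\|h\|^2\le(2-4\beta)\ell,\qquad\max_jh_j\le C\delta(\log k)^C=o(1).$$
Condition on a record with these properties.

Let $P_h$ be the law of a row $g$ of $G$ tilted by the density $Z(g)=\exp(h\cdot g-\sum_j\Lambda(h_j))$. Under $P_h$ the coordinates are independent, with bounded variances and with means
$$\nu_j=\Lambda'(h_j)=\mu+(1+o(1))h_j .$$
Also under $P_h$, the variable $\log Z$ has mean $(\frac12+o(1))\|h\|^2$ and variance $O(\ell)$. Hence the event $\mathcal A=\{Z\le e^{(1-\beta)\ell}\}$ has $P_h(\mathcal A)\to1$.

Accept each of the first $\lceil n/2\rceil$ rows of $G$ independently with probability $e^{-(1-\beta)\ell}Z\mathbf 1_{\mathcal A}$. The accepted rows are independent samples from $P_h(\cdot\mid\mathcal A)$, and their expected number is asymptotic to $ke^{\beta\ell}/2$. Whp there are at least $N=\lceil k\ell^2\rceil$ of them. Let $z$ be the average of the first $N$, adding independent samples on the exceptional event, and let $\bar z=Ez$. For every unit vector $f$,
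$$|f\cdot(\bar z-\nu)|=\frac{|E_h[f\cdot(g-\nu)\mathbf 1_{\mathcal A^c}]|}{P_h(\mathcal A)}\le CP_h(\mathcal A^c)^{1/2}.$$
Thus $\|\bar z-\nu\|=o(1)$.

Form $m=\lfloor n/4\rfloor$ pairs from the remaining rows. Apply Lemma 1 with
$$\zeta=-(1-\eta)(z-\bar z)-\eta\bar H,\qquad\kappa=\eta/2,\qquad\theta=\sqrt N .$$
Each $\theta\zeta_i'$ has mean $o(1)$ and is a linear combination of independent variables with uniformly bounded exponential moments. Its coefficients tend to zero and have bounded sum of squares. So $Ee^{\theta\zeta_i'}\le C$, and $\Xi=O(\ell/\sqrt N)=o(\delta)$. By (2), uniformly over $y\in\Delta$,
$$\max_i(My)_i\ge(1-\eta)\,y\cdot z+\eta\,\Pi(y)\ge(1-\eta)\,y\cdot\bar z+\tfrac12c_0\eta\|y\|-o(\delta)\ge(1-\eta)\,y\cdot\nu-o(\delta).$$
Since $(1-\eta)(1+2\eta)>1$ and $\lambda\sim\lambda_n$, whp
$$(1-\eta)\nu_j\ge(\lambda/\lambda_n)\,\delta\,\big(\psi(T_j)-\varphi(T_j)\big)-|\mu|\quad\text{for all }j.$$
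Substituting in (4) cancels the terms in $\varphi$ and proves the claim. ∎

For $\psi\equiv-\varepsilon$ the integral equals $2e^{-\varepsilon}$. As $\varepsilon>0$ is arbitrary,
$$s\ge-o(\delta).\tag{5}$$
The matching upper bound also shows that A must spread out her strategy.

**Proposition 4.** *We have $|s|=o(\delta)$ and $\|u\|=o(\delta)$.*

**Proof:** Number the columns from safest to riskiest. Let $e\in\Delta$ have $e_{2j-1}=e_{2j}$ proportional to $\log(k/2j)$ for $2j\le k$, and let its other coordinates vanish. Since $\int_0^1\log(1/t)\,dt=1$ and $\int_0^1\log^2t\,dt=2$,
$$\max_je_j\le\frac{C\log k}k,\qquad\|e\|^2\sim\frac2k,\qquad\lambda\sum_je_j(r_j-\rho)\le-2\delta+o(\delta).$$
For the last bound, discard the negative terms with $j\le\varepsilon k$, use $\varphi\to\log$ on the rest, and let $\varepsilon\to0$.

We first check that the recorded entries can be ignored. Given the recorded values in each column, their positions are uniform and independent across columns. So whp the number of them in a given row, among the first $k$ columns, is conditionally dominated by a $\operatorname{Bin}(k,CL/n)$ variable. If $k\le\sqrt n$, whp no row has more than two. In all cases no row has more than $CL$. Replacing $M$ by $G$ in a combination of these columns with coefficients $O(k^{-1}\log k)$ therefore changes each coordinate by
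$$O(Lk^{-1}\log k)\ \text{ if }k\le\sqrt n,\qquad O(L^2k^{-1}\log k)\ \text{ otherwise.}\tag{6}$$
Both are $o(\delta)$. In the first case this uses $\ell\ge L/2$ and $k\ge L^2$.

The slacks $\sigma_j=u\cdot M_j+\lambda(r_j-\rho)-s$ are nonnegative, except possibly at a deleted column. If that column is among the first $k$, its slack is at least $-CL$, because $s\le CL$ and $\lambda|r_j-\rho|=o(1)$ for $j\le k$. Its effect on the inequalities below is then $o(\delta)$, as in (6).

Fix $\eta\in(0,1/2)$. Let $\sum'$ run over the $m=k/8$ pairs with $k/4<2j\le k/2$. On these pairs $e_{2j}\ge\eta/k$, so
$$\sum_je_j\sigma_j\ge\frac\eta k{\sum}'|\sigma_{2j-1}-\sigma_{2j}|-o(\delta)\ge\frac\eta k{\sum}'|u\cdot(M_{2j-1}-M_{2j})|-o(\delta).$$
The second step uses $\lambda\sum'(r_{2j}-r_{2j-1})=O(\delta)$. Expand the left side and pass from $M$ to $G$. With $D_j=G_{2j-1}-G_{2j}$, we get
$$s\le u\cdot Ge-2\delta-\frac\eta k{\sum}'|u\cdot D_j|+o(\delta).\tag{7}$$

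Now condition on the record, and apply Lemma 1 to the paired columns with
$$\zeta=Ge-(2+\eta^2)\delta\mathbf 1,\qquad\kappa=\eta/8,\qquad\theta=k\delta=\sqrt{k\ell}.$$
This $\zeta$ is allowed because $e$ is constant on pairs. We have $\zeta'=Gf-(2+\eta^2)\delta\mathbf 1$, where $f$ is obtained from $e$ by adding $(2\eta/k,-2\eta/k)$ on each of the $m$ pairs. Thus
$$\sum_jf_j=1,\qquad\|f\|^2=\frac{2+\eta^2+o(1)}k,\qquad\theta\max_j|f_j|=o(1).$$
Since $\mu\le0$ and $\theta\delta=\ell$,
$$\sum_iEe^{\theta\zeta_i'}\le n\exp\Big\{\big(1+\tfrac12\eta^2+o(1)\big)\ell-(2+\eta^2)\ell\Big\}\le k .$$
Hence $\Xi=O(1/\theta)=o(\delta)$. Combining the lemma with (7) gives
$$s+\tfrac18c_0\eta\|u\|\le\eta^2\delta+o(\delta).$$
With (5), this yields $|s|\le\eta^2\delta+o(\delta)$ and $\|u\|\le8\eta\delta/c_0+o(\delta)$. Now let $\eta\to0$. ∎

**Proof of Theorem 1:** Let $u^j,\lambda^j,s^j$ belong to the game without column $j$, in the original numbering. By Proposition 4 there is a deterministic $\gamma=\gamma_n\to0$ such that whp all of the events
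$$\mathcal B_j=\{|s^j|\le\gamma\delta,\ \ \|u^j\|\le\gamma\delta,\ \ \lambda_n/2\le\lambda^j\le2\lambda_n\}$$
hold. Since $\|u^j\|\ge n^{-1/2}$, we have $|\mu|\le\gamma\delta$. The event $\mathcal B_j$ is independent of column $j$. On this event, Proposition 1 says that column $j$ is used exactly when
$$u^j\cdot M_j<s^j-(\lambda^j/\lambda_n)\,\delta\,\varphi(T_j).$$

Fix $\varepsilon\in(0,1)$. Condition on values of the other columns that satisfy $\mathcal B_j$, and on $T_j=t\ge k^{-2}$. Then $r_j\ge\tau$. The column consists of $r_j$ in a uniformly random position and independent copies of $X$ conditioned on $X<r_j$. In particular, it stochastically dominates a column of $G$.

*Case 1: $t>1+\varepsilon$.* By (3), the column can be used only if $u^j\cdot M_j<-c\delta\log t$. Chernoff's bound with parameter $c/(\gamma\delta)$ shows that this has probability at most $Ct^{-c/\gamma}$. Since $T_j$ has density $k/n$, the expected number of used columns in this case is at most
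$$Ck\int_{1+\varepsilon}^\infty t^{-c/\gamma}\,dt=o(k).$$

*Case 2: $t<1-\varepsilon$.* For large $n$, the column can be unused only if $u^j\cdot M_j\ge\varepsilon\delta/5$. The conditioned entries have nonpositive mean and bounded variance, so
$$E(u^j\cdot M_j)_+\le\rho/n+C\|u^j\|=o(\delta).$$
By Markov's inequality, the expected number of unused columns in this case is $o(k)$.

Only $(2\varepsilon+o(1))k$ columns fall in neither case. Letting $\varepsilon\to0$ proves part 1 for B, and Proposition 1 gives it for A.

For part 2, let $J$ be $(0,t]$ or $(t,\infty)$, and put $\Psi(J)=\int_{J\cap(0,1)}\log(1/\xi)\,d\xi$. Fix $b>\Psi(J)$ and take $\psi=\varepsilon(\mathbf 1_J-b)$. At $\varepsilon=0$ the integral in Proposition 3 equals $2$, and its derivative in $\varepsilon$ is $2(\Psi(J)-b)<0$. So that proposition applies for a small fixed $\varepsilon>0$. Since $s=o(\delta)$, it gives
$$\sum_{T_j\in J}y_j\le b+o(1).$$
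The two values of $\Psi(J)$ sum to $1$, so each mass converges to its $\Psi(J)$. Finally, $\Psi((0,t])=t(1-\log t)$ is continuous in $t$, and the column of rank $\lfloor tk_n\rfloor$ has $T_j\to t$. ∎

## 5 Weak Oracles

For symmetric laws, the condition $\Theta_n\to\infty$ is necessary for the support to be $o(n)$.

**Theorem 2.** *Under the standing assumptions, suppose that $X$ is symmetric and that the oracles settle at odds $\lambda_n$. If $\Theta_n$ is bounded, there is $c>0$ such that $K\ge cn$ whp. If $\Theta_n\to0$, then $K/n\to1/2$ in probability.*

The proof compares the number of tight constraints with the chance that a fresh constraint is violated. This principle comes from scenario optimization (Garatti and Campi, 2022), and Zhou (2026) uses it for games without an oracle. We need the following one-sided form.

**Lemma 2.** *Minimize a fixed convex function on a convex set, subject to $n$ independent random linear inequalities. Suppose that every nonempty subfamily of the inequalities gives a nonempty closed set of minimizers. Let $z$ be the minimizer of least norm for the whole family, and let $S$ be its set of tight inequalities. Let $q_i(z)$ be the probability that an independent copy of inequality $i$ holds strictly at $z$. For $q\in(0,1)$ and $\varepsilon>0$, there is $c=c(q,\varepsilon)>0$ with*
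$$P\big(\max_iq_i(z)\le q,\ \ 0<|S|\le(1-q-\varepsilon)n\big)\le e^{-cn}.$$

**Proof:** For a nonempty index set $R$, let $z_R$ be the least-norm minimizer for that subfamily. Let $\mathcal E_R$ be the event that all inequalities in $R$ are tight at $z_R$ and that $\max_iq_i(z_R)\le q$. By convexity, a family containing $R$ has tight set $R$ exactly when $z_R$ is tight on $R$ and satisfies its other members strictly.

Keep each inequality independently with probability $1-\gamma$. The retained family has only one tight set, so
$$\begin{aligned}1&\ge\sum_R(1-\gamma)^{|R|}\,E\Big[\mathbf 1_{\mathcal E_R}\prod_{i\notin R}\big(\gamma+(1-\gamma)q_i(z_R)\big)\Big]\\&\ge\sum_R(1-\gamma)^{|R|}(1-\gamma+\gamma/q)^{n-|R|}\,P(\mathcal E_R,\ S=R).\end{aligned}$$
For $|R|\le(1-q-\varepsilon)n$, the logarithm of the last coefficient is at least $n$ times
$$(1-q-\varepsilon)\log(1-\gamma)+(q+\varepsilon)\log(1-\gamma+\gamma/q).$$
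This vanishes at $\gamma=0$ and has derivative $\varepsilon/q>0$ there. Take $\gamma$ small. ∎

**Proof of Theorem 2:** Let $\mathbf X$ be a fresh vector of $n$ independent copies of $X$. We use two estimates. The first is
$$\sup_n\sup_{\|f\|=1}P(|f\cdot\mathbf X|\le\gamma)\to0\qquad(\gamma\to0).\tag{8}$$
If some $|f_i|\ge\sqrt\gamma$, this follows from the uniform continuity of $F$. Otherwise it follows from the Berry–Esseen theorem.

For the second, write $r_j=U(n/\xi_j)$ with $\xi_j$ standard exponential. Then (1) gives $E|\max(r_j,\tau)-U(n)|^4\le Ca(n)^4$. Fix $\varepsilon\in(0,1/e]$, and let $\bar r\le U(n)$ be the $\varepsilon$-quantile of $r_j$. By the Cauchy–Schwarz and Chebyshev inequalities, whp
$$\lambda\|r-U(n)\mathbf 1\|\le C\Theta_n,\qquad\lambda\|(\bar r\mathbf 1-r)_+\|\le C\varepsilon^{1/4}\Theta_n,\tag{9}$$
with $C$ independent of $\varepsilon$. Define $s$ by (4), with $\bar r$ in place of $\rho$. When $\Theta_n\to0$ we take $\varepsilon=1/e$, so that $\bar r=U(n)$.

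*Lower bound when $s\ge0$.* Apply Lemma 2 to A's program, which minimizes $x(p)-g$ over $(w,p,g)$ subject to $g\le w\cdot M_j+pr_j$. By Proposition 1, between $1$ and $K+1$ constraints are tight. A fresh column fails to satisfy its constraint strictly if
$$u\cdot\mathbf X+\lambda(\max\mathbf X-\bar r)\le0 .$$
The events $\{u\cdot\mathbf X\le0\}$ and $\{\max\mathbf X\le\bar r\}$ are both decreasing. By Harris's inequality, the displayed event has probability at least $\varepsilon/2$. If $\Theta_n\to0$, the second term is $o(n^{-1/2})=o(\|u\|)$, so the probability is $1/2+o(1)$ by (8).

*Lower bound when $s<0$.* Condition on the values and positions of the column maxima. The rows are then independent, and whp each stochastically dominates a row of $G$. Apply Lemma 2 to B's program, which minimizes
$$\sup_x\{(1-I(x))t+I(x)\,r\cdot y-x\}$$
over $(y,t)$ subject to $(My)_i\le t$. Since the equilibrium has $p<1$, a minimizer consists of an equilibrium strategy $y$ and $t=\max_i(My)_i$. Between $1$ and $K$ constraints are tight. By (4) and (9),
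$$t\le C\varepsilon^{1/4}\Theta_n\|y\| .$$
A fresh row $g$ of $G$ can be coupled with $\mathbf X$ so that the coordinate differences are independent, with mean $O(L^2/n)$ and variance $o(1)$. Then $y\cdot g=y\cdot\mathbf X+o(\|y\|)$. If $\Theta_n$ is bounded and $\varepsilon$ is small enough, (8) shows that each fresh row reaches $t$ with probability at least $1/4$. If $\Theta_n\to0$, this probability is at least $1/2-o(1)$.

Together the two cases give $K\ge\varepsilon n/4$ whp for bounded $\Theta_n$. They also give $K\ge(1/2-o(1))n$ when $\Theta_n\to0$.

*Upper bound when $\Theta_n\to0$.* Delete the last column. Cover (1966) proved that an $m\times m'$ game with independent, identically distributed, symmetric continuous entries has positive value with probability
$$P\big(\operatorname{Bin}(m+m'-1,\tfrac12)\le m-1\big).$$
Divide the rows into $\lfloor n^{1/3}\rfloor$ nearly equal blocks. Let $y^{(b)}$ be B's optimal strategy in the game with block $b$ removed and no oracle. By Cover's formula and a union bound, whp $My^{(b)}\le0$ outside block $b$, for every $b$. By independence and Bernstein's inequality, whp $My^{(b)}\le CL\|y^{(b)}\|$ inside it.

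Pair up the rows of $G$. The bounds just obtained give
$$\Pi(y^{(b)})\le CLn^{-1/3}\|y^{(b)}\|.$$
On the other hand, Lemma 1 with $\zeta=-\bar H$, $\kappa=1/2$ and $\theta=\sqrt n$ gives
$$\Pi(y)\ge\tfrac12c_0\|y\|-O(n^{-1/2})\quad\text{uniformly in }y.$$
Hence $\max_b\|y^{(b)}\|=O(n^{-1/2})$. The average $\bar y$ of these strategies therefore satisfies
$$\|\bar y\|=O(n^{-1/2}),\qquad\max_i(M\bar y)_i\le O(Ln^{-5/6}).$$
Since B could play $\bar y$, (9) shows that the Oracle Game without the last column has $s\le o(n^{-1/2})$. By Proposition 1 and (8), the last column is used in the full game with probability at most $1/2+o(1)$. The columns are exchangeable, so $EK\le(1/2+o(1))n$. With the lower bound, this proves that $K/n\to1/2$. ∎

## 6 Particular Laws and the Role of Nodes

For the normal law $a(t)\sim(2\log t)^{-1/2}$, and for the Laplace law $a(t)\to1/\sqrt2$. Say that $X$ has *edge exponent* $\alpha>0$ if it has a finite upper endpoint $\omega$, its density is continuous just below $\omega$, and its density at $\omega-s$ is asymptotic to $\alpha s^{\alpha-1}/d^\alpha$ for some $d>0$. In that case $a(t)\sim(d/\alpha)t^{-1/\alpha}$.

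**Corollary 1.** *Fix an oracle function. Suppose that the response probability chosen by maximizing $U(n)I(x)-x$ tends to some $p\in(0,1)$, and put $\lambda=p/(1-p)$. Under the standing assumptions, the following hold in probability.*

| Payoff law | Number of actions used |
|---|---|
| Laplace | $K\sim2\lambda^{-2}(\log n)^3$ |
| normal | $K\sim2\lambda^{-2}(\log n)^4$ |
| edge exponent $\alpha>2$ | $K\sim\left(\frac{\alpha}{d\lambda}\right)^2n^{2/\alpha}\left((1-\frac2\alpha)\log n\right)^{3-2/\alpha}$ |
| symmetric, edge exponent $2$ | $K\ge cn$ |
| symmetric, edge exponent $\alpha<2$ | $K\sim n/2$ |

*For normal payoffs and $I(x)=1-e^{-\beta x}$ with $\beta>0$, the response probability tends to $1$, and $K\sim\beta^{-2}(\log n)^3$.*

**Proof:** In each case $\tau\sim U(n)$. For a fixed nonconstant oracle, the probability bought is a continuous monotone function of $V$, so Proposition 2 applies. In the last case $\lambda_n=\beta U(n)-1\sim\beta\sqrt{2L}$ and $U(n)-\tau=O(L^{-1/2}\log L)$, so it applies again. Now substitute in Theorems 1 and 2. ∎

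A normalized sum of $\alpha$ independent uniform variables has edge exponent $\alpha$. With one summand, half of the actions survive. With two, a positive fraction survives, and with three, only $n^{2/3+o(1)}$ do. For normal payoffs and a constant oracle $p_n\to0$, the threshold for a sublinear support is $p_n\asymp\sqrt{(\log n)/n}$.

In Example 1, actions were dropped because they became dominated. Large games can behave differently.

**Proposition 5.** *Suppose that $X$ is bounded above, and fix $p<1$. Whp no strategy of B is weakly dominated at any response probability in $[0,p]$.*

**Proof:** Given $j$, let $u$ be uniform on the rows with $M_{ij}<0$. By Bernstein's inequality and a union bound, whp $u\cdot M_j\le-c$ and $u\cdot M_{j'}\ge-o(1)$, simultaneously for all $j\ne j'$. Also $|r_j-r_{j'}|\le\omega-\tau\to0$. So $j$ is B's unique best reply to $u$ at every response probability up to $p$. ∎

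For edge exponent $\alpha>2$, Corollary 1 shows that B's support shrinks by a constant factor between any two response probabilities in $(0,1)$. By Proposition 5, whp no node lies between them. B's linear program has a fixed polyhedron, so its solution can change only at a point where it is not unique. Young and Belmonte describe the transitions by nodes under the assumption that equilibria are unique away from nodes. In these random games that assumption fails whp.

## 7 Conclusion

Without an oracle, the limiting fraction of actions used in a symmetric random game does not depend on the payoff law. An oracle makes B compare worst cases, and the spread $a(n)$ of these worst cases depends on the upper tail. For the laws considered here, the support collapses once this spread, multiplied by the odds of discovery, is much larger than $n^{-1/2}$. In the range of Theorem 1, B can find nearly all of his support by sorting the column maxima.

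Several cases remain open. We have not found the limit of $K/n$ when $\Theta_n$ tends to a positive constant, and Theorem 2 assumes symmetry. Theorem 1 does not cover oracles so reliable that $k_n<(\log n)^2$. All of our results are asymptotic, and the formulas should not be expected to be accurate for moderate $n$. Heavy-tailed payoffs and non-zero-sum games would need other methods.
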